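\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Pb}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Drift Plus Optimistic Penalty - A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit routing and scheduling in multi-hop queueing networks whose edge costs must be learned from noisy feedback. The controller pays for each transmission and for each packet left undelivered at the horizon $T$. Chadaga and Modiano showed that their Drift Plus Optimistic Penalty policy has regret $O(\sqrt{T}\log T)$ against a controller that knows the costs and all arrivals. We give a short, self-contained proof of this theorem that needs no bound on the queues. The terminal penalty is linear in the backlog, so it is absorbed by the quadratic term that remains when the drift inequality is summed. For the same policy and parameters, the proof gives the sharper bound $O(\sqrt{T\log T})$ with explicit constants. It also covers arrival rates on the boundary of the stability region, and unbounded arrivals with bounded second moments.
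\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{L}{yapunov} optimization is a standard way to control a queueing network without knowing its arrival rates. Backpressure routing \cite{tassiulas} achieves maximum throughput, and the drift-plus-penalty method \cite{neely_energy} also minimizes a known transmission cost. When costs are unknown, they can be replaced by the optimistic estimates used for multi-arm bandits \cite{auer}. This has been done for constrained bandits with virtual queues, for example in \cite{liu}.

Chadaga and Modiano \cite{cm} carried this approach to multi-hop, multi-commodity networks. Their main theorem states that the resulting Drift Plus Optimistic Penalty (DPOP) policy has regret $O(\sqrt{T}\log T)$, where the cost includes a penalty on the final backlog. Their proof, the only one we know of, first compares the best policy with a static flow by tracking the packets that are eventually delivered. It then conditions on a confidence event and splits the regret into four components. The backlog component requires a second drift argument, strictly feasible arrival rates, bounded arrivals, and the drift lemma of \cite{ynw}.

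Related work shows how to avoid drift lemmas for virtual queues. Neely \cite{neely_simple} keeps the final value of the Lyapunov function and combines it with a Lagrange multiplier to get a quadratic inequality for the backlog. The final value is also kept in \cite{sinha,yll}. In the primal-dual analyses of \cite{mahdavi,efroni,zhou}, regret plus a fixed multiple of the constraint violation is bounded as a single quantity. The closest of these to our setting is that of Zhou and Ji \cite{zhou}, whose bandit algorithm uses truncated optimistic estimates and a projected dual variable.

In this paper, we observe that the cost in \cite{cm} is already a quantity of this kind. The physical backlog takes the place of the violation, and the penalty $C_B$ per undelivered packet takes the place of the fixed multiple. Hence there is no need to bound the backlog separately, either by a drift lemma or by the method of \cite{neely_simple}, and no need to modify the policy. Summing the drift inequality with penalty weight $\nu$ leaves a spare term $q^2/(2\nu)$ for each final queue length $q$. This term is discarded in \cite{cm}. We use it to pay the terminal penalty, through
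\begin{equation}\label{eq:square}
	C_B\,q \leq \frac{q^2}{2\nu}+\frac{\nu C_B^2}{2}.
\end{equation}
The individual tools are known, and our contribution is the proof that they give together. It has three steps.
\begin{itemize}
	\item We obtain the static lower bound by summing one dual inequality along the sample path.
	\item We bound the transmission cost and the terminal penalty together, using one drift inequality and (\ref{eq:square}).
	\item We bound the error due to learning directly in expectation, without conditioning on a confidence event.
\end{itemize}
Beyond elementary probability, we use only two textbook facts about linear programs.

Section \ref{sec:model} sets up the model, and Section \ref{sec:lower} proves the static lower bound. Section \ref{sec:policy} recalls the policy, Section \ref{sec:regret} bounds its regret, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}

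\paragraph{Network and Traffic Model}
We use the model of \cite{cm}, in vector notation. Let $G=(\mc{N},\mc{E})$ be a finite directed graph, where edge $(i,j)$ has capacity $\mu^{max}_{ij}$, and let $U:=\sum_{(i,j)}\mu^{max}_{ij}$. A transmission vector $\bs\mu$ lists the amounts $\mu_{ijk}$ sent on edge $(i,j)$ toward destination $k$. The feasible vectors form the set
\begin{equation*}
	\mc{M}:=\Big\{\bs\mu\geq 0:\ \textstyle\sum_k\mu_{ijk}\leq\mu^{max}_{ij},\ \forall (i,j)\in\mc{E}\Big\}.
\end{equation*}
Node $i$ keeps a queue for each destination $k\neq i$, so there are $d:=|\mc{N}|(|\mc{N}|-1)$ queues. The outflow and inflow of queue $(i,k)$ are $\mu^{out}_{ik}:=\sum_j\mu_{ijk}$ and $\mu^{in}_{ik}:=\sum_j\mu_{jik}$, and we write $D\bs\mu:=\bs\mu^{out}-\bs\mu^{in}$. For every $\bs{x}\in\mathbb{R}^d$, with the convention $x_{kk}=0$,
\begin{equation}\label{eq:adjoint}
	\bs{x}\cdot D\bs\mu=\sum_{(i,j)\in\mc{E}}\sum_{k\in\mc{N}}\mu_{ijk}(x_{ik}-x_{jk}).
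\end{equation}

In slot $t=1,\dots,T$, the queues receive arrivals $\bs{a}(t)\geq0$ with unknown mean $\bs\lambda$. We assume $\Ex\|\bs{a}(t)\|^2\leq A$ for a constant $A$, where $\|\cdot\|$ is the Euclidean norm. This includes the bounded arrivals of \cite{cm}. Let $\bs{Q}(t)\geq0$ be the backlog at the start of slot $t$, with $\bs{Q}(1)=0$. A policy plans transmissions $\bs\mu(t)\in\mc{M}$. Each queue supplies as many of the planned packets as it can, which gives actual transmissions $0\leq\tilde{\bs\mu}(t)\leq\bs\mu(t)$. Packets leave on reaching their destination. Thus, with $[x]^+:=\max\{x,0\}$ taken in each coordinate,
\begin{align}
	\bs{Q}(t+1)&=\bs{Q}(t)+\bs{a}(t)-D\tilde{\bs\mu}(t)\label{eq:conservation}\\
	&\leq[\bs{Q}(t)-\bs\mu^{out}(t)]^++\bs\mu^{in}(t)+\bs{a}(t).\label{eq:queue}
\end{align}

\paragraph{Stability Region}
We assume that $\bs\lambda$ lies in
\begin{equation*}
	\Lambda(G):=\{\bs\lambda\geq0:\ D\bs\mu\geq\bs\lambda\text{ for some }\bs\mu\in\mc{M}\}.
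\end{equation*}
In \cite{cm}, these inequalities are further required to have a slack $\epsilon>0$. We do not need this.

\paragraph{Cost Structure}
Sending a packet on edge $(i,j)$ costs an unknown amount $c_{ij}\geq0$, and we write $\bs{c}\cdot\bs\mu:=\sum_{(i,j)}\sum_kc_{ij}\mu_{ijk}$. A packet that remains after slot $T$ costs $C_B\geq0$. A shortfall in the planned transmissions may be filled with dummy packets, which join no queue. Whether or not these are charged, the total cost $C^\pi(T)$ of a policy $\pi$ satisfies
\begin{equation}\label{eq:cost}
	\sum_{t=1}^T\bs{c}\cdot\tilde{\bs\mu}(t)\leq C^\pi(T)-C_B\|\bs{Q}(T+1)\|_1\leq\sum_{t=1}^T\bs{c}\cdot\bs\mu(t).
\end{equation}

Let $e_{ij}(t)=1$ if $\sum_k\mu_{ijk}(t)>0$, and $e_{ij}(t)=0$ otherwise. When $e_{ij}(t)=1$, the controller observes $c_{ij}+\eta_{ij}(t)$, where the noise $\eta_{ij}(t)$ is zero-mean and $\sigma$-sub-Gaussian. The arrivals and noise of each slot are independent of the past. For a causal policy, let $\mc{F}_t$ be generated by the history before slot $t$ and the decision $\bs\mu(t)$. Then, for all real $s$,
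\begin{equation}\label{eq:noise}
	\Ex[\bs{a}(t)\mid\mc{F}_t]=\bs\lambda,\qquad
	\Ex[e^{s\eta_{ij}(t)}\mid\mc{F}_t]\leq e^{s^2\sigma^2/2}.
\end{equation}

\paragraph*{Objective}
Let $\Pi^*$ contain all feasible policies, even those that know the costs and the future arrivals. We wish to bound the regret\footnote{The final backlog is written $\bs{Q}(T)$ in \cite{cm}. If it is measured before slot $T$ rather than after, the regret changes by at most the constant $C_BU$. Indeed, the arrivals in that slot are the same for all policies, and at most $U$ packets leave.}
\begin{equation*}
	R^\pi(T):=\Ex[C^\pi(T)]-\inf_{\pi^*\in\Pi^*}\Ex[C^{\pi^*}(T)].
\end{equation*}

\section{Static Lower Bound on the Optimal Cost}\label{sec:lower}
The static version of the problem is the linear program
\begin{equation*}
	\mc{P}(\bs\lambda):=\min\{\bs{c}\cdot\bs\mu:\ \bs\mu\in\mc{M},\ D\bs\mu\geq\bs\lambda\}.
\end{equation*}
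Its feasible set is nonempty and compact, so it has a minimizer $\bs\mu^{stat}$. By (\ref{eq:adjoint}), its dual maximizes $\bs{p}\cdot\bs\lambda-\sum_{(i,j)}w_{ij}\mu^{max}_{ij}$ over
\begin{equation*}
	\mc{D}:=\{(\bs{p},\bs{w})\geq0:\ p_{ik}-p_{jk}\leq c_{ij}+w_{ij},\ \forall(i,j),k\}.
\end{equation*}
We use two facts from \cite[Chs.~2 and 4]{bt}. First, if a linear program has an optimal solution, then so does its dual, with the same value. Second, a nonempty polyhedron in the nonnegative orthant has a finite, nonempty set of vertices, and a linear function that attains its maximum on the polyhedron does so at a vertex.

Define $C_L$ as the largest coordinate $p_{ik}$ of any vertex of $\mc{D}$. It is finite and, like $\mc{D}$, depends only on the topology and the costs. Vertices are basic dual solutions, so $C_L$ is no larger than the constant in \cite[Appendix B]{cm}, which is a maximum over all bases. The next result is Theorem 1 of \cite{cm}. We prove it with a multiplier inequality of the kind used in \cite{neely_simple}.

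\begin{theorem}\label{thm:lower}\emph{(Static Lower Bound)}
If $C_B\geq C_L$, then every $\pi\in\Pi^*$ satisfies $\Ex[C^\pi(T)]\geq T\mc{P}(\bs\lambda)$.
\end{theorem}
\begin{IEEEproof}
Let $(\bs{p},\bs{w})$ be an optimal vertex of $\mc{D}$. For every $\bs\mu\in\mc{M}$, identity (\ref{eq:adjoint}) and duality give
\begin{equation*}
	\bs{p}\cdot D\bs\mu-\bs{c}\cdot\bs\mu\leq\sum_{(i,j)\in\mc{E}}w_{ij}\mu^{max}_{ij}=\bs{p}\cdot\bs\lambda-\mc{P}(\bs\lambda).
\end{equation*}
Take $\bs\mu=\tilde{\bs\mu}(t)$ and sum over $t$. By (\ref{eq:conservation}), we have $\sum_tD\tilde{\bs\mu}(t)=\sum_t\bs{a}(t)-\bs{Q}(T+1)$. So, on every sample path,
\begin{equation*}
	\sum_{t=1}^T\bs{c}\cdot\tilde{\bs\mu}(t)+\bs{p}\cdot\bs{Q}(T+1)\geq T\mc{P}(\bs\lambda)+\sum_{t=1}^T\bs{p}\cdot(\bs{a}(t)-\bs\lambda).
\end{equation*}
Since every $p_{ik}\leq C_B$, the left side is at most $C^\pi(T)$ by (\ref{eq:cost}). The last sum has mean zero.
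\end{IEEEproof}

\section{Drift Plus Optimistic Penalty Policy}\label{sec:policy}
We recall the DPOP policy $\pi_D$ of \cite{cm}, which has parameters $\beta$, $\delta$, and $\nu$. In slot $0$ it probes each edge with a dummy packet, so $e_{ij}(0)=1$. As in \cite{cm}, we leave out the constant cost of these probes. In slot $t\geq1$, let $N_{ij}(t):=\sum_{\tau=0}^{t-1}e_{ij}(\tau)$ count the observations of edge $(i,j)$, and let $\bar{c}_{ij}(t)$ be their average. The policy forms the optimistic estimates
\begin{equation*}
	\hat{c}_{ij}(t):=\bar{c}_{ij}(t)-\sqrt{\frac{\beta\log(t/\delta)}{N_{ij}(t)}}
\end{equation*}
and, breaking ties arbitrarily, plans the transmissions
\begin{equation}\label{eq:dpop}
	\bs\mu(t)\in\arg\max_{\bs\mu\in\mc{M}}\ \big\{\bs{Q}(t)\cdot D\bs\mu-\nu\,\hat{\bs{c}}(t)\cdot\bs\mu\big\}.
\end{equation}
By (\ref{eq:adjoint}), this is backpressure with the weights $Q_{ik}(t)-Q_{jk}(t)-\nu\hat{c}_{ij}(t)$. From here on, $\bs{Q}(t)$ and $\bs\mu(t)$ refer to this policy.

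\section{Regret Analysis}\label{sec:regret}
Let $B:=A+\frac32U^2$. The following theorem contains Theorem 2 of \cite{cm}, which gives $O(\sqrt{T}\log T)$ for $\beta>4\sigma^2$ and the same $\delta$ and $\nu$.

\begin{theorem}\label{thm:regret}\emph{(DPOP Regret)}
Let $C_B\geq C_L$, $\beta>0$, $\delta=T^{-2\sigma^2/\beta}$, and $\nu=\sqrt{T}$. For every $T\geq2$,
\begin{multline*}
	R^{\pi_D}(T)\leq\Big(B+\tfrac12dC_B^2+6\sigma U\Big)\sqrt{T}\\
	+4U\sqrt{(\beta+2\sigma^2)\,T\log T}.
\end{multline*}
In particular, $R^{\pi_D}(T)=O(\sqrt{T\log T})$.
\end{theorem}

\emph{Proof of Theorem \ref{thm:regret}:}
We compare the total cost of $\pi_D$ with the static cost in Lemma \ref{lemma:cost}. The comparison involves the learning error
\begin{equation*}
	\Gamma(T):=\sum_{t=1}^T\Ex\big[(\bs{c}-\hat{\bs{c}}(t))\cdot(\bs\mu(t)-\bs\mu^{stat})\big],
\end{equation*}
which we bound in Proposition \ref{prop:learning}.

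\begin{lemma}\label{lemma:cost}\emph{(Cost Decomposition)}
For all $C_B\geq0$ and $\nu>0$,
\begin{equation*}
	\Ex[C^{\pi_D}(T)]-T\mc{P}(\bs\lambda)\leq\frac{BT}{\nu}+\frac{\nu dC_B^2}{2}+\Gamma(T).
\end{equation*}
\end{lemma}

\begin{proposition}\label{prop:learning}
For $\beta>0$ and $\delta=T^{-2\sigma^2/\beta}$,
\begin{equation*}
	\Gamma(T)\leq4U\sqrt{(\beta+2\sigma^2)\,T\log T}+6\sigma U\sqrt{T}.
\end{equation*}
\end{proposition}

Their proofs are in Appendices \ref{proof:cost} and \ref{proof:learning}. By Theorem \ref{thm:lower}, the regret is at most the left side of Lemma \ref{lemma:cost}. Setting $\nu=\sqrt{T}$ and applying Proposition \ref{prop:learning} gives the result.\hfill\IEEEQED

The hypothesis $C_B\geq C_L$ enters only through Theorem \ref{thm:lower}. Hence the same regret bound holds under any other threshold that makes the static lower bound valid. Also, although the proof uses no bound on the backlog, it yields one. This is the bound from which rate stability is deduced in \cite{cm}.

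\begin{corollary}\label{cor:backlog}
With the parameters of Theorem \ref{thm:regret}, we have $\Ex\|\bs{Q}(T+1)\|_1=O(\sqrt{T\log T})$, uniformly in $C_B$.
\end{corollary}
\begin{IEEEproof}
The decisions (\ref{eq:dpop}) do not depend on $C_B$. So $\Ex\|\bs{Q}(T+1)\|_1$ equals the expected cost at $C_B=C_L+1$ minus the expected cost at $C_B=C_L$. The former is at most $T\mc{P}(\bs\lambda)+O(\sqrt{T\log T})$ by Lemma \ref{lemma:cost} and Proposition \ref{prop:learning}. The latter is at least $T\mc{P}(\bs\lambda)$ by Theorem \ref{thm:lower}.
\end{IEEEproof}

Raising the penalty from $C_L$ to $C_B$ adds $(C_B-C_L)\Ex\|\bs{Q}(T+1)\|_1$ to the expected cost of $\pi_D$. Thus the regret is also $O((1+C_B)\sqrt{T\log T})$ uniformly in $C_B\geq C_L$, which matches the linear dependence on $C_B$ obtained in \cite{cm} for $\nu=\sqrt{T}$.

\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the regret theorem of Chadaga and Modiano. The final value of the Lyapunov function pays for the undelivered packets, so one drift inequality controls the whole cost. The proof saves a factor $\sqrt{\log T}$, and it removes the assumptions of strict feasibility, bounded arrivals, and $\beta>4\sigma^2$. We have not addressed whether the remaining factor $\sqrt{\log T}$, which comes only from the width of the confidence intervals, is necessary for a fixed network.

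\appendices

\section{Proof of Lemma \ref{lemma:cost} (Cost Decomposition)}\label{proof:cost}
We start with the usual drift computation \cite{neely_energy}. Let $\Phi(t):=\frac12\|\bs{Q}(t)\|^2$. For $q,b,f\geq0$, we have
\begin{equation*}
	([q-b]^++f)^2\leq(q-b)^2+2qf+f^2.
\end{equation*}
Applying this to each coordinate of (\ref{eq:queue}) gives
\begin{multline*}
	\Phi(t+1)-\Phi(t)\leq\bs{Q}(t)\cdot(\bs{a}(t)-D\bs\mu(t))\\
	+\tfrac12\|\bs\mu^{out}(t)\|^2+\tfrac12\|\bs\mu^{in}(t)+\bs{a}(t)\|^2.
\end{multline*}
Both $\bs\mu^{out}(t)$ and $\bs\mu^{in}(t)$ have norm at most $U$, so the second line has mean at most $\frac12U^2+U^2+A=B$. Using in turn (\ref{eq:noise}), the inequality $\bs\lambda\leq D\bs\mu^{stat}$, and the rule (\ref{eq:dpop}), we get
\begin{align*}
	\Ex[\Phi(t+1)-\Phi(t)]&\leq B+\Ex[\bs{Q}(t)\cdot(\bs\lambda-D\bs\mu(t))]\\
	&\leq B+\Ex[\bs{Q}(t)\cdot D(\bs\mu^{stat}-\bs\mu(t))]\\
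	&\leq B+\nu\Ex[\hat{\bs{c}}(t)\cdot(\bs\mu^{stat}-\bs\mu(t))].
\end{align*}
Divide by $\nu$, add $\Ex[\bs{c}\cdot(\bs\mu(t)-\bs\mu^{stat})]$ to both sides, and sum over $t$. Since $\Phi(1)=0$ and $\bs{c}\cdot\bs\mu^{stat}=\mc{P}(\bs\lambda)$,
\begin{equation*}
	\Ex\bigg[\sum_{t=1}^T\bs{c}\cdot\bs\mu(t)+\frac{\Phi(T+1)}{\nu}\bigg]-T\mc{P}(\bs\lambda)\leq\frac{BT}{\nu}+\Gamma(T).
\end{equation*}
Finally, summing (\ref{eq:square}) over the $d$ queues gives
\begin{equation*}
	C_B\|\bs{Q}(T+1)\|_1\leq\frac{\Phi(T+1)}{\nu}+\frac{\nu dC_B^2}{2}.
\end{equation*}
The last two inequalities and (\ref{eq:cost}) prove the lemma.\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:learning}}\label{proof:learning}
Fix an edge of capacity $u$, drop its index, and write time as a subscript. Its loads $m_t:=\sum_k\mu_{ijk}(t)$ and $m^*:=\sum_k\mu^{stat}_{ijk}$ satisfy $0\leq m_t\leq ue_t$ and $0\leq m^*\leq u$. Put
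\begin{equation*}
	Z_t:=\frac{1}{\sqrt{N_t}}\sum_{\tau=0}^{t-1}e_\tau\eta_\tau,\qquad
	L_t:=\sqrt{\beta\log t+2\sigma^2\log T},
\end{equation*}
and $Y_t:=[\,|Z_t|-L_t]^+$. By the choice of $\delta$, we have $c-\hat{c}_t=(L_t-Z_t)/\sqrt{N_t}$. The numerator is a number in $[0,2L_t]$ plus a number of absolute value $Y_t$. Therefore
\begin{equation}\label{eq:pointwise}
	(c-\hat{c}_t)(m_t-m^*)\leq u\,\frac{2L_Te_t+Y_t}{\sqrt{N_t}}.
\end{equation}
The count $N_t$ lies in $\{1,\dots,T\}$ and increases after each slot with $e_t=1$. Hence
\begin{equation}\label{eq:count}
	\sum_{t=1}^T\frac{e_t}{\sqrt{N_t}}\leq\sum_{n=1}^T\frac{1}{\sqrt{n}}\leq2\sqrt{T}.
\end{equation}

It remains to bound the overshoot $Y_t$, which is zero if $\sigma=0$. For $\sigma>0$, we use the standard exponential supermartingale (see, e.g., \cite{abbasi}) and integrate the tail, as is done for confidence bounds in \cite{russo}. Since $e_\tau\in\{0,1\}$ is $\mc{F}_\tau$-measurable, repeated use of (\ref{eq:noise}) gives, for all real $s$,
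\begin{equation*}
	\Ex\exp\bigg(s\sum_{\tau=0}^{t-1}e_\tau\eta_\tau-\frac{s^2\sigma^2N_t}{2}\bigg)\leq1.
\end{equation*}
For $z>0$ and $n\geq1$, Markov's inequality with $s=\pm z/(\sigma^2\sqrt{n})$ then gives
\begin{equation*}
	\Pb[N_t=n,\ |Z_t|>z]\leq2e^{-z^2/(2\sigma^2)}.
\end{equation*}
Take $z=L_t+y$ with $y>0$, so that $z^2\geq2\sigma^2\log T+y^2$. Integrating over $y$,
\begin{equation*}
	\Ex[Y_t\mathbf{1}\{N_t=n\}]\leq\frac{2}{T}\int_0^\infty e^{-y^2/(2\sigma^2)}\,dy\leq\frac{3\sigma}{T}.
\end{equation*}
Dividing by $\sqrt{n}$ and summing over $n,t\leq T$ yields $\sum_t\Ex[Y_t/\sqrt{N_t}]\leq6\sigma\sqrt{T}$. By (\ref{eq:pointwise}) and (\ref{eq:count}), the edge thus contributes at most $u(4L_T+6\sigma)\sqrt{T}$ to $\Gamma(T)$. Since $L_T^2=(\beta+2\sigma^2)\log T$, summing over the edges proves the proposition.\hfill\IEEEQED

\end{document}
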